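# A Relaxed Projection Method for Variational Inequality and Fixed Point Problems Without Lagrange Multipliers, with Sharp Parameter Conditions in $L^r$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We seek a common solution of a monotone variational inequality over a sublevel set of a convex function and of the fixed point problems for countably many multivalued relatively nonexpansive mappings. Each iteration of our Halpern-type method uses one operator value, one subgradient, one of the mappings and one projection onto a half-space. The Banach space is uniformly convex and uniformly smooth. The operator is maximal monotone and may be multivalued; it and the subdifferential of the constraint are everywhere defined and bounded on bounded sets. No Slater point or Lagrange multiplier is needed. We prove strong convergence under five conditions that match suitably regular parameters to the space and to a modulus of the constraint. Every problem has such a modulus, and for every modulus the conditions can be met. In $L^r$ spaces of dimension at least four, $1<r<\infty$, the five conditions are also necessary for convergence on all problems with a given Hölder or logarithmic modulus, provided that the ratios involved have limits. We also give a counterexample to the theorem of Khan, Alakoya and Mewomo that our result replaces.

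**Keywords:** Halpern method; relaxed projection; variational inequality; multivalued relatively nonexpansive mapping; error bound; strong convergence

**MSC:** 65K15; 47J25; 47H05; 90C33

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$, let $g:E\to\mathbb R$ be convex, and put $C=\{x\in E:g(x)\le0\}$. Given $A:E\to2^{E^*}$, the variational inequality problem asks for $x\in C$ and $x^*\in Ax$ such that
$$\langle v-x,x^*\rangle\ge0\qquad\forall v\in C.\tag{1}$$
The set of such points $x$ is written $VI(C,A)$. Given also multivalued mappings $S_i$ with fixed point sets $F(S_i)=\{x:x\in S_ix\}$, we look for a point of
$$\Omega=VI(C,A)\cap\bigcap_{i=1}^\infty F(S_i).$$

Korpelevich's extragradient method [1] projects onto $C$ twice per iteration. Censor, Gibali and Reich [2] replaced one of these projections by a projection onto a half-space, and Liu [3] gave a strongly convergent version in 2-uniformly convex and uniformly smooth spaces. Relaxed projection methods, which go back to Fukushima [4], never project onto $C$. They use the cut
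$$C_n=\{w\in E:g(x_n)+\langle w-x_n,\xi_n\rangle\le0\},\qquad \xi_n\in\partial g(x_n).\tag{2}$$
Khan, Alakoya and Mewomo [5] combined these ideas as follows. The notation is recalled in Section 2.

**Algorithm 1** ([5], Algorithm 4).
$$\begin{cases}y_n=\Pi_{C_n}J^{-1}(Jx_n-\lambda_nAx_n),\\ T_n=\{w:\langle w-y_n,Jx_n-\lambda_nAx_n-Jy_n\rangle\le0\},\\ w_n=\Pi_{T_n}J^{-1}(Jx_n-\lambda_nAy_n),\\ z_n=J^{-1}(\alpha_nJx_1+(1-\alpha_n)Jw_n),\\ x_{n+1}=J^{-1}\big(\beta_{n,0}Jx_n+\sum_{i\ge1}\beta_{n,i}Ju_{n,i}\big),\quad u_{n,i}\in S_iz_n.\end{cases}$$

Here $\lambda_n$ is reduced only if $\langle w_n-y_n,Ax_n-Ay_n\rangle>0$. Theorem 2 of [5] asserts that $x_n\to\Pi_\Omega x_1$ when $E$ is 2-uniformly convex and uniformly smooth, $A$ is monotone and Lipschitz, and the $S_i$ are relatively nonexpansive. However, the proof of [5, Lemma 13] uses $\langle y_n-p,Ap\rangle\ge0$ for $p\in\Omega$, although $y_n$ need not lie in $C$. Example 1 below shows that the conclusion can fail in $\mathbb R^2$.

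Other results control infeasible iterates through further assumptions. The operator is strongly monotone in [4,6]. Smooth constraints are treated in [7,8], and further Banach space variants appear in [9,10]. For monotone operators and nonsmooth constraints in Hilbert spaces, Bello Cruz and Iusem [11] use a Slater point and an inner loop to obtain weak convergence of averages. Díaz Millán [12] recently obtained strong convergence from a known Slater point and an oracle that approximates the Minty gap. In the related theory of penalty methods, Qu, Peypouquet and Staudigl [13] prove strong convergence of a regularized forward–backward scheme in Hilbert spaces under a condition of Attouch–Czarnecki type [14].

In this article we keep the single cut (2), remove the extragradient step, and study which parameters give convergence. There are two main results.

1. Theorem 1 gives strong convergence to $\Pi_\Omega x_1$ in every uniformly convex and uniformly smooth space. The operator is maximal monotone, and $A$ and $\partial g$ are everywhere defined and bounded on bounded sets. The parameters depend on the problem only through a modulus $\omega$ of the constraint. A modulus always exists, and a Lagrange multiplier gives the special case $\omega(t)=t$.
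2. Theorem 2 shows that our conditions are necessary in $L^r$ spaces of dimension at least four, for regular parameters and a class of moduli containing all $t^\gamma$, $0<\gamma\le1$.

For $\omega(t)=t^\gamma$, with base step $\tau_n$, anchoring weight $\alpha_n$ and fixed point weight $\beta_n$, the conditions in $L^r$ read
$$\sum\alpha_n=\infty,\quad\alpha_n=o(\tau_n),\quad\alpha_n=o(\beta_n),\quad\tau_n^{q/(q-\gamma)}=o(\alpha_n),\quad\beta_n\alpha_n^{s-1}=o(\tau_n^s),$$
where $q=\max\{r,2\}$ and $s=\min\{r,2\}$. Thus the convexity of the space restricts the cut step, and its smoothness restricts the fixed point step.

Several ingredients are classical. Anchoring is due to Halpern [15]. Its use with vanishing steps is the iterative regularization of Bruck [16] and of Bakushinskii and Polyak [17]; see [18] for Banach spaces. Normalized steps occur in [4], and the identification of limits of weighted averages goes back to [19]. We apply the latter on blocks of iterations, so no regularization path has to be followed.

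## 2. Preliminaries

Throughout, $E$ is uniformly convex and uniformly smooth. The normalized duality mapping $J:E\to E^*$ is then a strictly monotone bijection, and $J$, $J^{-1}$ are uniformly continuous on bounded sets [18]. We write $t^+=\max\{t,0\}$, and $k'=k/(k-1)$ for an exponent $k>1$. The functional
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$$
has the following properties, which are checked by expansion:

- (P1) $(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$;
- (P2) $\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle$;
- (P3) if $Jz=(1-\beta)Jy+\beta Ju$, then
$$\phi(x,z)=(1-\beta)[\phi(x,y)-\phi(z,y)]+\beta[\phi(x,u)-\phi(z,u)].$$

For a nonempty closed convex set $D$, the generalized projection $\Pi_Dx$ is the unique minimizer of $\phi(\cdot,x)$ on $D$.

**Lemma 1** ([20]). *A point $z\in D$ equals $\Pi_Dx$ if and only if $\langle v-z,Jx-Jz\rangle\le0$ for all $v\in D$. In that case $\phi(v,z)\le\phi(v,x)$ for all $v\in D$.*

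**Lemma 2** ([20]). *If $\phi(x_n,y_n)\to0$ and one of the two sequences is bounded, then $\|x_n-y_n\|\to0$.*

We measure the geometry of $E$ by
$$\psi(t)=\inf\{\phi(x,y):\|x\|,\|y\|\le1,\ \|x-y\|\ge t\},\qquad 0\le t\le2,$$
$$\chi(t)=\sup\{\phi(x+h,x):\|x\|\le1,\ \|h\|\le t\},\qquad t\ge0.$$

**Lemma 3.** *We have $\psi(t)>0$ for $t>0$, and $\chi(t)=o(t)$ as $t\downarrow0$. If $R>0$, $\|x\|,\|y\|\le R$ and $t\ge0$, then*
$$\phi(x,y)\ge R^2\psi(\|x-y\|/R),\tag{3}$$
$$2Rt\|Jx-Jy\|\le\phi(x,y)+R^2\chi(t).\tag{4}$$

**Proof.** The first claim follows from Lemma 2. The second follows from $\phi(x+h,x)\le2\langle h,J(x+h)-Jx\rangle$. Homogeneity gives (3). For (4), take the infimum over $\|h\|\le Rt$ in
$$0\le\phi(x+h,y)\le R^2\chi(t)+\phi(x,y)+2\langle h,Jx-Jy\rangle.\qquad\square$$

The next lemma is the power-type case of the Xu–Roach inequalities for $\|\cdot\|^2$.

**Lemma 4** ([21]). *If $E$ is $q$-uniformly convex, then $\psi(t)\ge ct^q$ on $[0,2]$ for some $c>0$. If $E$ is $s$-uniformly smooth, then $\chi(t)=O(t^s)$ as $t\downarrow0$. Both statements apply to $L^r$, $1<r<\infty$, with $q=\max\{r,2\}$ and $s=\min\{r,2\}$.*

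**Lemma 5.** *Let $A$ be maximal monotone with domain $E$, and let $C$ be nonempty, closed and convex. Then*
$$VI(C,A)=\{x\in C:\langle v-x,v^*\rangle\ge0\ \ \forall v\in C,\ v^*\in Av\}.$$

**Proof.** One inclusion is monotonicity. If $x$ lies in the right-hand set, then $(x,0)$ is monotonically related to the graph of $A+N_C$, where $N_C$ is the normal cone. This sum is maximal monotone because $C$ meets the interior of the domain of $A$ [22]. Hence $0\in Ax+N_Cx$. $\square$

**Definition 1.** A mapping $S:E\to2^E$ with nonempty values is *relatively nonexpansive* if:

- (i) $F(S)\ne\emptyset$;
- (ii) $\phi(p,u)\le\phi(p,x)$ for all $p\in F(S)$, $x\in E$ and $u\in Sx$;
- (iii) $x_n\rightharpoonup x$ and $\operatorname{dist}(x_n,Sx_n)\to0$ imply $x\in F(S)$.

For such a mapping, $F(S)$ is closed and convex [23]. Every generalized projection is relatively nonexpansive.

**Definition 2.** A *modulus* is a continuous, concave, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$.

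Concavity gives $\omega(Kt)\le K\omega(t)$ for $K\ge1$. For a given modulus we set
$$\Gamma(\tau)=\sup_{0\le t\le2}\{\tau\omega(t)-\psi(t)\}\ge0.$$

## 3. Main Results

We use the following conditions on the problem.

**Condition A:**

- (A1) $E$ is uniformly convex and uniformly smooth.
- (A2) $g:E\to\mathbb R$ is convex and subdifferentiable everywhere, and $\partial g$ is bounded on bounded sets.

**Condition B:**

- (B1) $A:E\to2^{E^*}$ is maximal monotone, has domain $E$, and is bounded on bounded sets.
- (B2) Each $S_i$ is relatively nonexpansive, and $\Omega\ne\emptyset$.

Every monotone Lipschitz mapping satisfies (B1). Under these conditions $g$ is weakly lower semicontinuous and $\Omega$ is closed and convex. We regard the starting point $x_1$ as part of the problem and put $p=\Pi_\Omega x_1$.

**Definition 3.** The problem *has modulus $\omega$* if there are $p^*\in Ap$ and $K>0$ such that
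$$\langle p-x,p^*\rangle\le K\omega(g(x)^+)\quad\text{for all $x$ near $p$.}\tag{5}$$

Inequalities of this kind are familiar from penalty methods; compare [14].

**Lemma 6.** *Assume Conditions A and B.*

- *(i) The problem has some modulus.*
- *(ii) If there is a Lagrange multiplier, that is, $\kappa\ge0$ with $0\in Ap+\kappa\partial g(p)$ and $\kappa g(p)=0$, then the problem has modulus $\omega(t)=t$.*
- *(iii) If $\operatorname{dist}(x,C)\le K\omega(g(x)^+)$ near $p$, then it has modulus $\omega$.*
- *(iv) If (5) holds, then there is $K_0$ such that $\langle p-x,p^*\rangle\le K_0(1+\|x\|)\omega(g(x)^+)$ for all $x\in E$.*

**Proof.** Take $p^*\in Ap$ satisfying (1), and put
$$\omega_0(t)=\sup\{\langle p-x,p^*\rangle:\|x-p\|\le1,\ g(x)\le t\}.$$
This function is finite, concave and nondecreasing, and $\omega_0(0)=0$. By weak compactness of the ball and weak lower semicontinuity of $g$, it tends to $0$ as $t\downarrow0$. So $\omega(t)=t+\omega_0(t)$ proves (i). The same $p^*$ satisfies $\langle p-x,p^*\rangle\le\|p^*\|\operatorname{dist}(x,C)$, which proves (iii).

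In (ii), take $p^*\in Ap$ with $-p^*\in\kappa\partial g(p)$. Then $\langle p-x,p^*\rangle\le\kappa g(x)$.

For (iv), let (5) hold when $\|x-p\|\le\varrho$. Given any $x$, apply it at $p+(x-p)/m$, where $m=\max\{1,\|x-p\|/\varrho\}$. By convexity, the value of $g$ there is at most $g(x)^+$. $\square$

The parameters are subject to a regularity condition and to five size conditions.

**Condition C:**

- (C1) $\{\tau_n\}$ is positive and nonincreasing, $\alpha_n,\beta_n\in(0,\frac12]$, and $\{\alpha_n/\tau_n\}$ is monotone.
- (C2) $\{i(n)\}\subset\mathbb N$, and for each $i$ there is $N_i$ such that any $N_i$ consecutive terms include $i$.

For (C2) one can take $i(n)$ to be the largest $i$ such that $2^{i-1}$ divides $n$.

**Condition D:**

- (D1) $\sum\alpha_n=\infty$;
- (D2) $\alpha_n=o(\tau_n)$;
- (D3) $\alpha_n=o(\beta_n)$;
- (D4) $\Gamma(K\tau_n)=o(\alpha_n)$ for every $K>0$;
- (D5) $\beta_n\chi(K\alpha_n/\tau_n)=o(\alpha_n)$ for every $K>0$.

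**Algorithm 2.**

**Step 0.** Choose $x_1\in E$. Set $\mu_0=1$ and $n=1$.

**Step 1.** Choose $a_n\in Ax_n$ and $\xi_n\in\partial g(x_n)$. Set
$$\mu_n=\max\{\mu_{n-1},\|a_n\|,\|\xi_n\|\},\qquad\lambda_n=\tau_n/\mu_n.$$

**Step 2.** With $C_n$ as in (2), compute $y_n=\Pi_{C_n}J^{-1}(Jx_n-\lambda_na_n)$.

**Step 3.** Compute $z_n=J^{-1}(\alpha_nJx_1+(1-\alpha_n)Jy_n)$.

**Step 4.** Choose $u_n\in S_{i(n)}z_n$ and compute
$$x_{n+1}=J^{-1}((1-\beta_n)Jz_n+\beta_nJu_n).$$
Increase $n$ by one and go to Step 1.

**Remark 1.** We have $C\subset C_n$, and $\{\lambda_n\}$ is nonincreasing. Since $y_n\in C_n$,
$$g(x_n)\le\mu_n\|x_n-y_n\|.\tag{6}$$

In Lemmas 7–9, Conditions A–D hold and the problem has modulus $\omega$. We write
$$\Phi_n=\phi(p,x_n),\qquad c_n=2\langle z_n-p,Jx_1-Jp\rangle,$$
$$G_n=\phi(x_{n+1},z_n)+\phi(x_{n+1},u_n),\qquad D_n=\frac{\phi(y_n,x_n)+\beta_nG_n}{8\alpha_n}.$$

**Lemma 7.** *For $v\in C$ and $v^*\in Av$,*
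$$\phi(v,y_n)\le\phi(v,x_n)-\phi(y_n,x_n)+2\tau_n\|x_n-y_n\|+2\lambda_n\langle v-x_n,v^*\rangle.\tag{7}$$

**Proof.** Lemma 1 gives $\langle v-y_n,Jy_n-Jx_n\rangle\ge-\lambda_n\langle v-y_n,a_n\rangle$. So (P2) yields
$$\phi(v,y_n)\le\phi(v,x_n)-\phi(y_n,x_n)+2\lambda_n\langle v-y_n,a_n\rangle.$$
Now use $\langle v-x_n,a_n\rangle\le\langle v-x_n,v^*\rangle$ and $\lambda_n\|a_n\|\le\tau_n$. $\square$

**Lemma 8.** *The sequences $\{x_n\},\{y_n\},\{z_n\},\{u_n\},\{\mu_n\}$ are bounded, and*
$$\Phi_{n+1}\le(1-\alpha_n)\Phi_n+\alpha_n(c_n-2D_n+o(1)).\tag{8}$$

**Proof.** Put $R_n=\max\{1,\|x_n\|,\|y_n\|\}$ and $t=\|x_n-y_n\|/R_n\in[0,2]$. By (6) and concavity,
$$\omega(g(x_n)^+)\le\mu_nR_n\omega(t),\qquad t\le2\omega(t)/\omega(2).$$
Take $(v,v^*)=(p,p^*)$ in (7). By Lemma 6(iv), its last two terms add up to at most $\frac12KR_n^2\tau_n\omega(t)$, with $K$ independent of $n$. Applying (3) to one half of $\phi(y_n,x_n)$, we obtain
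$$\phi(p,y_n)\le\Phi_n-\tfrac12\phi(y_n,x_n)+\tfrac12R_n^2\Gamma(K\tau_n).$$
Lemma 1 and (P1) give $\|y_n\|\le2\|p\|+\|x_n\|+\tau_1$ and $\|x_n\|\le\|p\|+\Phi_n^{1/2}$. Hence $R_n^2=O(1+\Phi_n)$. By (D4), there are $e_n\ge0$ with $e_n\to0$ such that
$$\phi(p,y_n)\le\Phi_n-\tfrac12\phi(y_n,x_n)+\alpha_ne_n(1+\Phi_n).\tag{9}$$
Two applications of (P3), with $\phi(p,u_n)\le\phi(p,z_n)$ and $\beta_n\le\frac12$, give
$$\Phi_{n+1}\le\phi(p,z_n)-\beta_nG_n\le(1-\alpha_n)\phi(p,y_n)+\alpha_n[\Phi_1-\phi(z_n,x_1)]-\beta_nG_n.\tag{10}$$
Once $e_n\le\frac12$, these inequalities imply
$$\Phi_{n+1}\le(1-\tfrac{\alpha_n}2)\Phi_n+\tfrac{\alpha_n}2(2\Phi_1+1).$$
Thus $\{\Phi_n\}$ is bounded, and so are the four sequences of points. Then $\{\mu_n\}$ is bounded by (A2) and (B1).

Finally, (P2) gives $\Phi_1-\phi(z_n,x_1)=c_n-\phi(z_n,p)\le c_n$. Inserting this and (9) in (10) proves (8). $\square$

A *block* is a finite set $I$ of consecutive indices. Its length and its averages are
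$$|I|=\sum_{n\in I}\lambda_n,\qquad\operatorname{av}_I(b_n)=\frac1{|I|}\sum_{n\in I}\lambda_nb_n.$$
Put $B=\sup|c_n|$ and $\mu=\sup\mu_n$, and let $R\ge1$ bound the norms of $x_n,y_n,z_n,u_n$.

**Lemma 9.** *For every $\eta>0$ there is $T>0$ such that $\operatorname{av}_I(c_n-D_n)\le\eta$ whenever $\min I\ge T$ and $|I|\ge T$.*

**Proof.** Otherwise there are blocks $I_k$ with $\min I_k\to\infty$ and $|I_k|\to\infty$ whose averages $\operatorname{av}_k$ satisfy
$$\operatorname{av}_k(c_n)>\eta,\qquad\operatorname{av}_k(D_n)\le B.\tag{11}$$
By (D3), both $\alpha_n$ and $\alpha_n/\beta_n$ tend to $0$. Hence $\operatorname{av}_k(\phi(y_n,x_n)+G_n)\to0$. For $0<t\le2$ and $\|x\|,\|y\|\le R$, inequality (3) implies
$$\|x-y\|\le Rt+\frac{2\phi(x,y)}{R\psi(t)}.$$
Also $\|z_n-y_n\|\to0$, because $\|Jz_n-Jy_n\|\le2R\alpha_n$. Consequently
$$\operatorname{av}_k(d_n)\to0,\quad\text{where } d_n=\|x_n-y_n\|+\|x_n-z_n\|+\|z_n-x_{n+1}\|+\|z_n-u_n\|.\tag{12}$$

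Next put $h_n=(\beta_n/\tau_n)\|Ju_n-Jz_n\|$. Apply (4) to the pairs $(x_{n+1},z_n)$ and $(x_{n+1},u_n)$ with $t=K\alpha_n/\tau_n$. This gives
$$h_n\le\frac{4D_n}{RK}+\frac RK\cdot\frac{\beta_n\chi(K\alpha_n/\tau_n)}{\alpha_n}.$$
By (11) and (D5), $\limsup_k\operatorname{av}_k(h_n)\le4B/(RK)$ for every $K>0$. Thus $\operatorname{av}_k(h_n)\to0$.

Passing to a subsequence, let $\bar x_k=\operatorname{av}_k(x_n)\rightharpoonup\bar x$. We show that $\bar x\in\Omega$.

*The variational inequality.* By (6), $g(\bar x_k)\le\mu\operatorname{av}_k(d_n)$, so $\bar x\in C$. Let $v\in C$ and $v^*\in Av$. From (P3) and (P2),
$$\phi(v,z_n)\le\phi(v,y_n)+\alpha_n\phi(v,x_1),\qquad\phi(v,x_{n+1})\le\phi(v,z_n)+2(\|v\|+R)\tau_nh_n.$$
Together with (7), these give a constant $K_v$ such that
$$2\lambda_n\langle x_n-v,v^*\rangle\le\phi(v,x_n)-\phi(v,x_{n+1})+K_v\lambda_n(d_n+h_n+\alpha_n/\tau_n).$$
Sum over $I_k$, divide by $|I_k|$ and let $k\to\infty$. By (D2) we get $\langle\bar x-v,v^*\rangle\le0$. Lemma 5 shows that $\bar x\in VI(C,A)$.

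*The fixed points.* Fix $i$ and $\delta>0$, and let $f\in E^*$ have norm one and satisfy $M:=\sup_{F(S_i)}f<\infty$. There is $K>0$ such that
$$\langle z,f\rangle\le M+\delta+K\operatorname{dist}(z,S_iz)\qquad(\|z\|\le R).$$
Indeed, otherwise some bounded sequence would have residuals tending to $0$ and $f$-values above $M+\delta$. Any of its weak cluster points would contradict Definition 1(iii).

Suppose that $n\in I_k$ is not among the first $N_i$ indices of $I_k$. Choose $m\in(n-N_i,n]$ with $i(m)=i$. Then $\operatorname{dist}(z_m,S_iz_m)\le d_m$ and $\|x_n-z_m\|\le\sum_{j=m}^nd_j$, so
$$\langle x_n,f\rangle\le M+\delta+(K+1)\sum_{j=n-N_i+1}^nd_j.$$
Since $\lambda_n\le\lambda_j$ for $j\le n$, averaging gives
$$\langle\bar x_k,f\rangle\le M+\delta+(K+1)N_i\operatorname{av}_k(d_n)+\frac{N_i\tau_1(R+|M|)}{|I_k|}.$$
Letting $k\to\infty$ and then $\delta\downarrow0$ yields $\langle\bar x,f\rangle\le M$. By the separation theorem, $\bar x\in F(S_i)$.

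Thus $\bar x\in\Omega$. By (12) and Lemma 1,
$$\operatorname{av}_k(c_n)\to2\langle\bar x-p,Jx_1-Jp\rangle\le0,$$
which contradicts (11). $\square$

**Theorem 1.** *Let Conditions A and B hold, and let the problem have modulus $\omega$. If the parameters satisfy Conditions C and D for this $\omega$, then every sequence $\{x_n\}$ generated by Algorithm 2 converges strongly to $\Pi_\Omega x_1$.*

**Proof.** The sequence $\varepsilon_n=\alpha_n/\lambda_n=\mu_n\alpha_n/\tau_n$ tends to $0$. It has bounded variation, being a product of two bounded monotone sequences. Also $\sum\lambda_n=\infty$, by (D1).

Fix $\eta\in(0,1)$ and take $T$ from Lemma 9. Put $T_1=T+\tau_1$ and $\delta=\eta/(2B+4)\le\frac14$. Split a tail of $\mathbb N$ into consecutive blocks $I$ with $T\le|I|\le T_1$, and set
$$\varepsilon_I=\max_I\varepsilon_n,\qquad V_I=\varepsilon_I-\min_I\varepsilon_n.$$
Then $\sum_IV_I<\infty$. We start so late that Lemma 9 applies to all blocks, $T_1\varepsilon_I\le\delta$, and the term $o(1)$ in (8) is at most $\eta$.

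For $I=\{m,\dots,l\}$, iterating (8) gives
$$\Phi_{l+1}-3\eta\le(\Phi_m-3\eta)\prod_{n\in I}(1-\alpha_n)+Q_I,\tag{13}$$
where
$$Q_I=\varepsilon_I\sum_{n\in I}\lambda_n\pi_n(c_n-2\eta-2D_n),\qquad\pi_n=\frac{\varepsilon_n}{\varepsilon_I}\prod_{n<j\le l}(1-\alpha_j)\le1.$$
Note that $\sum_I\alpha_n\le\delta$. If $V_I\le\delta\varepsilon_I$, then $\pi_n\ge1-2\delta\ge\frac12$, and therefore
$$Q_I\le\varepsilon_I|I|\big[\operatorname{av}_I(c_n-D_n)-2\eta+2\delta(B+2)\big]\le0.$$
Otherwise $Q_I\le BT_1\varepsilon_I\le BT_1V_I/\delta$. Hence $\sum_IQ_I^+<\infty$.

By (13) and (D1), $\limsup\Phi_m\le3\eta$ along the first indices of the blocks. Within a block, (8) gives $\Phi_n\le\Phi_m+(B+1)T_1\varepsilon_I$. Thus $\limsup_n\Phi_n\le3\eta$. As $\eta$ is arbitrary, Lemma 2 gives $x_n\to p$. $\square$

**Corollary 1.** *For every space satisfying (A1) and every modulus $\omega$, some parameters satisfy Conditions C and D. Consequently, Algorithm 2 with suitable parameters solves any given problem satisfying Conditions A and B.*

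**Proof.** The function $m(\tau)=\Gamma(\tau)/\tau=\sup_t\{\omega(t)-\psi(t)/\tau\}$ is nondecreasing. It tends to $0$ as $\tau\downarrow0$, because $\psi$ is nondecreasing and positive on $(0,2]$. Take
$$\tau_n=\beta_n=\frac1{2\sqrt n},\qquad\alpha_n=\tau_n\min\{1,\ \tau_n+m(\sqrt{\tau_n})^{1/2}\}.$$
Conditions (C1) and (D1)–(D3) are immediate. For large $n$ we have $K\tau_n\le\sqrt{\tau_n}$, so $\Gamma(K\tau_n)/\alpha_n\le Km(\sqrt{\tau_n})^{1/2}\to0$. Condition (D5) follows from $\beta_n=\tau_n$, (D2) and $\chi(t)=o(t)$. The last assertion follows from Lemma 6(i). $\square$

In spaces of power type the conditions become explicit. Given $q\ge2$, let $t_n$ be the unique positive solution of
$$t_n^q=\tau_n\omega(t_n).$$
It exists because $t^q/\omega(t)$ increases strictly from $0$ to $\infty$, and $\{t_n\}$ is nonincreasing. For $\omega(t)=t^\gamma$ we have $t_n^q=\tau_n^{q/(q-\gamma)}$. Consider the conditions

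- (D4′) $t_n^q=o(\alpha_n)$;
- (D5′) $\beta_n\alpha_n^{s-1}=o(\tau_n^s)$.

**Corollary 2.** *In Theorem 1, (D4′) can replace (D4) if $E$ is $q$-uniformly convex, and (D5′) can replace (D5) if $E$ is $s$-uniformly smooth. In particular, the single choice*
$$\tau_n=\beta_n=\frac1{2\sqrt n},\qquad\alpha_n=\frac{\tau_n}{\ln\ln(n+15)}\tag{14}$$
*gives strong convergence under Conditions A, B and (C2) whenever $E$ is $q$-uniformly convex for some $q$ and the problem has a modulus with $\omega(t)=O(|\ln t|^{-k})$ as $t\downarrow0$, for some $k>0$. This includes every Hölder modulus.*

**Proof.** By concavity and Lemma 4,
$$K\tau_n\omega(t)-\psi(t)\le t_n^q\big[K(1+t/t_n)-c(t/t_n)^q\big].$$
Hence $\Gamma(K\tau_n)=O(t_n^q)$. By (D2) and Lemma 4, (D5′) implies (D5).

For (14), we have $t_n=O(\tau_n^{1/q})$, so $t_n^q/\alpha_n=\omega(t_n)\ln\ln(n+15)\to0$. The other conditions hold as in Corollary 1. $\square$

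We now turn to necessity. In Lemmas 10–12, $E$ is an $L^r$ space of dimension at least four, $1<r<\infty$, $q=\max\{r,2\}$ and $s=\min\{r,2\}$. The parameters satisfy Condition C. We call them *$\omega$-convergent* if $x_n\to\Pi_\Omega x_1$ for every problem in $E$ that satisfies Conditions A and B and has modulus $\omega$, and for all choices of $a_n,\xi_n,u_n$.

Fix disjointly supported unit vectors $e_1,\dots,e_4$. Put $e_k^*=Je_k$ and $x^{(k)}=\langle x,e_k^*\rangle$. The mapping $J$ takes $X=\operatorname{span}\{e_k\}$ onto $\operatorname{span}\{e_k^*\}$. If $x\in X\setminus\{0\}$ and $Jx=\sum j^{(k)}e_k^*$, then
$$x^{(k)}=\|x\|^{2-r'}\,|j^{(k)}|^{r'-1}\operatorname{sgn}j^{(k)}.\tag{15}$$
In the problems below, each step changes $Jx$ by a combination of the $e_k^*$, so the iterates stay in $X$. We write $j_n^{(k)}$ for the coordinates of $Jx_n$, and $\Lambda_N=\sum_{n\le N}\alpha_n$. The symbol $\lesssim$ means inequality for large indices, up to a constant factor. If $\{x_n\}$ converges, then $\{\mu_n\}$ is bounded, so $\tau_n\lesssim\lambda_n\le\tau_n$.

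Unless stated otherwise, $g\equiv-1$ and every $S_i$ is the identity. A problem with $g\equiv-1$ has every modulus, with $p^*=0$.

**Lemma 10.** *If the parameters are $\omega$-convergent, then (D1) holds and*
$$\liminf\alpha_n/\tau_n=\liminf\alpha_n/\beta_n=0.$$

**Proof.** In the following three problems the iterates lie on $\mathbb Re_1$, which we identify with $\mathbb R$, and $\Pi_\Omega x_1=0$.

If $\sum\alpha_n<\infty$, put $\eta=\frac12\tau_1\prod(1-\alpha_n)>0$. Take $x_1=\eta$ and $Ax=\min\{1,(x^{(1)})^+/\eta\}e_1^*$. By induction,
$$x_n=\eta-\tau_1\prod_{j<n}(1-\alpha_j)\le-\eta\qquad(n\ge2),$$
so $x_n\not\to0$. This proves (D1).

If $\tau_n\lesssim\alpha_n$, take $x_1=1$ and $Ax=x^{(1)}e_1^*$. Then
$$x_{n+1}-x_n=\alpha_n(1-x_n)-(1-\alpha_n)\lambda_nx_n.$$
If $\beta_n\lesssim\alpha_n$, take $x_1=1$, $A=0$, and let each $S_i$ be the generalized projection onto $\{x:x^{(1)}=0\}$. Then
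$$x_{n+1}-x_n=\alpha_n(1-x_n)-\frac{\beta_n}{1-\beta_n}x_{n+1}.$$
In either case, $x_n\to0$ forces $x_{n+1}-x_n\ge\alpha_n/2$ for large $n$, which contradicts (D1). $\square$

The next lemma starts the method at a solution. The iterates oscillate across the solution set, and the oscillation produces a drift along it that the anchor must offset.

**Lemma 11.** *Suppose that $\omega(t)=t$, or that $\omega(t)/t^\gamma$ is nonincreasing near $0$ for some $\gamma\in(0,1)$. If the parameters are $\omega$-convergent, then $\sum_{n\le N}t_n^q=o(\Lambda_N)$.*

**Proof.** By Lemma 10, $\Lambda_N\to\infty$. We use the following fact:
$$b_{n+1}=(1-\alpha_n)(b_n+k_n),\quad k_n\ge0,\quad b_n\to0\quad\Longrightarrow\quad\sum_{n\le N}k_n=o(\Lambda_N).\tag{16}$$
It follows by summing $k_n/2\le b_{n+1}-b_n+\alpha_nb_n$. Finitely many initial indices do not affect such estimates, and we ignore them.

Put $h=0$ if $r\ge2$ and $h=1$ if $r<2$. Let $x_1=p$, where $Jp=(1,0,h,h)$, and let $\Delta(x)=x^{(3)}-x^{(4)}$. Then $0<p^{(1)}\le1$ and $p^{(2)}=\Delta(p)=0$. In both problems below $p\in\Omega$, so $x_n\to p$. Since
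$$Jx_{n+1}-Jp=(1-\alpha_n)(Jy_n-Jp),\tag{17}$$
also $y_n\to p$.

The last two coordinates of $Jx_n$ will have the form $(h+\theta_n,h-\theta_n)$, and those of $Jy_n$ the form $(h+\tilde\theta_n,h-\tilde\theta_n)$. By (15), $\Delta(x_n)$ and $\Delta(y_n)$ have the signs of $\theta_n$ and $\tilde\theta_n$. By (15) and (17),
$$|\theta_n|^{q'-1}\lesssim|\Delta(x_n)|,\qquad|\tilde\theta_n|^{q'-1}\lesssim|\Delta(y_n)|,\qquad\tfrac12|\tilde\theta_n|\le|\theta_{n+1}|\le|\tilde\theta_n|.\tag{18}$$
Let $\sigma_n=1$ if $\theta_n\ge0$, and $\sigma_n=-1$ otherwise.

*Case 1: $\omega(t)=t$.* The function
$$L(a,d)=\max_{0\le b\le2}\{b|d|-|a-b|\}$$
is Lipschitz on $\mathbb R^2$, concave in $a$ and convex in $d$. Its saddle operator $M=\partial_a(-L)\times\partial_dL$ is therefore bounded, everywhere defined and maximal monotone [24]. Put $Px=(x^{(1)},\Delta(x))$ and $A=P^*MP$. Since $P$ maps onto $\mathbb R^2$, $A$ satisfies (B1).

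For $0<a<2$ and $|d|<1$ we have $L(a,d)=a|d|$. Thus $0\in Ap$, and near $p$ we choose
$$a_n=-|\Delta(x_n)|e_1^*+\sigma_nx_n^{(1)}(e_3^*-e_4^*).$$
The first coordinate of (17), with (16), gives $\sum_{n\le N}\tau_n|\Delta(x_n)|=o(\Lambda_N)$. The third gives $\lambda_nx_n^{(1)}\le|\theta_n|+2|\theta_{n+1}|$. By (18),
$$t_{n+1}^q=\tau_{n+1}^{q'}\le\tau_{n+1}\tau_n^{q'-1}\lesssim\tau_n|\Delta(x_n)|+\tau_{n+1}|\Delta(x_{n+1})|.$$
Summation proves the claim.

*Case 2: $\omega(t)/t^\gamma$ is nonincreasing near $0$.* Let $U=\omega^{-1}$, a convex function, and let $U'$ be its right derivative. Put $V(w)=wU'(w)-U(w)$. Since $U(w)/w^{1/\gamma}$ is nondecreasing near $0$, we have $U'(w)\to U'(0)=0$ as $w\downarrow0$, and $U(w)\le\gamma wU'(w)$ on some interval $[0,w_0]$. Hence
$$U(w)\le\frac\gamma{1-\gamma}V(w)\qquad(0\le w\le w_0).\tag{19}$$
Define
$$f(x)=\sup_{0\le w\le w_0}\{U'(w)x^{(2)}-V(w)x^{(1)}\},\qquad g=|\Delta|+f,\qquad A\equiv-e_2^*.$$
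The function $g$ is nonnegative, sublinear and Lipschitz. Near $p$,
$$f(x)=x^{(1)}U\big((x^{(2)}/x^{(1)})^+\big),\qquad\text{so}\qquad x^{(2)}\le x^{(1)}\omega\big(g(x)/x^{(1)}\big)\le2\omega(g(x)).$$
Since $C$ is convex, it follows that $p\in\Omega$ and that the problem has modulus $\omega$.

Near $p$, put $w_n=(x_n^{(2)}/x_n^{(1)})^+$ and write $U_n,U_n',V_n$ for the values at $w_n$. Choose $\xi_n=(-V_n,U_n',\sigma_n,-\sigma_n)$. Then $C_n=\{x:\langle x,\xi_n\rangle\le0\}$, and Lemma 1 gives
$$Jy_n=Jx_n+\lambda_ne_2^*-\kappa_n\xi_n,\qquad\kappa_n\ge0,\qquad\kappa_n\langle y_n,\xi_n\rangle=0.\tag{20}$$
The first coordinate of (17), with (16) and (19), gives
$$\sum_{n\le N}\kappa_n(U_n+V_n)=o(\Lambda_N).\tag{21}$$

Put $\tilde w_n=y_n^{(2)}/y_n^{(1)}$ and
$$\ell_n=y_n^{(1)}\big[U_n+U_n'(\tilde w_n-w_n)\big]\le f(y_n).$$
Then $\langle y_n,\xi_n\rangle=\ell_n+\sigma_n\Delta(y_n)\le0$ and $\sigma_n\tilde\theta_n=|\theta_n|-\kappa_n$. Call $n$ a *crossing* if $\kappa_n>|\theta_n|$. These relations and (20) show that $n$ is a crossing exactly when $\ell_n>0$, and that then $\ell_n=|\Delta(y_n)|$. We proceed in four steps.

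(a) *Fix $K>0$. If $n$ is large, $U_n>0$ and $|\theta_n|^{q'-1}\le KU_n$, then $n$ is a crossing.*

Suppose not. Since $U_n\le w_n\le1$ and $q\ge\max\{r,2\}$,
$$\kappa_n\le|\theta_n|\lesssim U_n^{q-1}\le U_nw_n^{r-2}.$$
Let $v_n$ and $\tilde v_n$ be the ratios of the second coordinate to the first in $Jx_n$ and $Jy_n$. By (15), $v_n=w_n^{r-1}$. By (20),
$$\tilde v_n-v_n=\frac{\lambda_n-\kappa_nU_n'-v_n\kappa_nV_n}{j_n^{(1)}+\kappa_nV_n}\ge-4\kappa_nU_n'.$$
Thus $\tilde v_n\ge v_n(1-O(U_nU_n'/w_n))$, where the $O$-term tends to $0$. Taking the power $r'-1$ gives $\tilde w_n\ge w_n-O(U_nU_n')$. Hence
$$\ell_n\ge y_n^{(1)}U_n\big(1-O((U_n')^2)\big)>0,$$
so $n$ is a crossing after all.

(b) *At crossings, $|\tilde\theta_n|^{q'}\lesssim\kappa_{n+1}U_{n+1}+o(\alpha_n)$.*

At a crossing, $f(y_n)\ge\ell_n>0$, so $\tilde w_n>0$. By (15) and (17),
$$w_{n+1}=\tilde w_n\big(1-\alpha_n/j_{n+1}^{(1)}\big)^{r'-1}=\tilde w_n-o(\alpha_n).$$
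Now $|\Delta(y_n)|\le y_n^{(1)}U(\tilde w_n)$, and $U$ is Lipschitz near $0$. So (18) gives a constant $K$ with
$$|\tilde\theta_n|^{q'-1}\le KU_{n+1}+\alpha_n$$
at all late crossings. If $|\tilde\theta_n|^{q'-1}\le2\alpha_n$, then $|\tilde\theta_n|^{q'}\le2\alpha_n|\tilde\theta_n|=o(\alpha_n)$. Otherwise $0<|\tilde\theta_n|^{q'-1}\le2KU_{n+1}$. Then (a) applies at $n+1$ and gives $\kappa_{n+1}>|\theta_{n+1}|\ge|\tilde\theta_n|/2$. This proves (b).

(c) *We have $\sum_{n\le N}\kappa_n^{q'}=o(\Lambda_N)$.*

If $n$ is not a crossing, then $\kappa_n=|\theta_n|-|\tilde\theta_n|$, so $\kappa_n^{q'}\le|\theta_n|^{q'}-|\tilde\theta_n|^{q'}$. At a crossing, $\kappa_n=|\theta_n|+|\tilde\theta_n|$, and $q'\le2$ gives
$$\kappa_n^{q'}\le2(|\theta_n|^{q'}-|\tilde\theta_n|^{q'})+4|\tilde\theta_n|^{q'}.$$
By (b) and (18), in both cases
$$\kappa_n^{q'}\le2(|\theta_n|^{q'}-|\theta_{n+1}|^{q'})+O(\kappa_{n+1}U_{n+1})+o(\alpha_n).$$
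Summing and using (21) proves (c).

(d) *Conclusion.* The second coordinates of (17) and (20) give
$$\lambda_n/2\le j_{n+1}^{(2)}-j_n^{(2)}+\alpha_nj_n^{(2)}+\kappa_nU_n'.$$
Multiply by the nonincreasing sequence $\omega(t_n)$ and sum. The differences contribute $O(1)$ by summation by parts, and the terms $\alpha_nj_n^{(2)}$ contribute $o(\Lambda_N)$. Convexity of $U$ gives
$$\omega(t_n)U_n'\le U(\omega(t_n))+V_n=t_n+V_n.$$
Put $W_N=\sum_{n\le N}t_n^q=\sum_{n\le N}\tau_n\omega(t_n)$. By (21) and Hölder's inequality,
$$W_N\lesssim o(\Lambda_N)+\sum_{n\le N}\kappa_nt_n\le o(\Lambda_N)+\Big(\sum_{n\le N}\kappa_n^{q'}\Big)^{1/q'}W_N^{1/q}.$$
Young's inequality and (c) yield $W_N=o(\Lambda_N)$. $\square$

**Lemma 12.** *If the parameters are $\omega$-convergent, then $\liminf\beta_n\alpha_n^{s-1}/\tau_n^s=0$.*

**Proof.** Lemma 10 and (C1) give (D1) and (D2). Suppose that the claim fails. Then
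$$\tau_n^{s'}\beta_n^{1-s'}\lesssim\alpha_n.\tag{22}$$
Let $p=e_1$ if $r\le2$, and $p=e_2$ if $r>2$. Take $x_1=p+e_1$,
$$Ax=(x^{(2)}-p^{(2)})e_1^*-(x^{(1)}-p^{(1)})e_2^*,$$
and $S_i=\Pi_Z$, where $Z=\{x:x^{(2)}=p^{(2)}\}$. The iterates stay in $\operatorname{span}\{e_1,e_2\}$, which meets $\Omega$ only at $p$. Hence $x_n\to p$.

In this plane, near $Jp$, the image of $Z$ under $J$ is a Lipschitz graph $j^{(2)}=k(j^{(1)})$, and the function $\zeta(x)=j^{(2)}-k(j^{(1)})$ satisfies
$$|x^{(2)}-p^{(2)}|\le K|\zeta(x)|^{s'-1}.\tag{23}$$
For $r\le2$ this follows from (15), with $k=0$. For $r>2$ we have $s'=2$, and it follows from the implicit function theorem. Indeed, by (15), $x^{(2)}$ is a $C^1$ function of $Jx$ near $(0,1)$, with partial derivative $1$ in $j^{(2)}$ at that point.

By Lemma 1, $J\Pi_Zx=Jx-\zeta(x)e_2^*$ near $p$. By (D2) and $Ax_n\to0$,
$$Jz_n-Jx_n=\alpha_n(Jx_1-Jx_n)-(1-\alpha_n)\lambda_nAx_n=o(\tau_n).$$
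Thus $\zeta_n=\zeta(x_n)$ satisfies $|\zeta_{n+1}|\le(1-\beta_n)|\zeta_n|+o(\tau_n)$. Convexity of $t^{s'}$ and (22) give
$$|\zeta_{n+1}|^{s'}\le(1-\beta_n)|\zeta_n|^{s'}+o(\alpha_n).$$
Hence $\sum_{n\le N}\beta_n|\zeta_n|^{s'}=o(\Lambda_N)$, where initial indices are again ignored. By (23), Hölder's inequality and (22),
$$\sum_{n\le N}\lambda_n|x_n^{(2)}-p^{(2)}|\lesssim\Big(\sum_{n\le N}\beta_n|\zeta_n|^{s'}\Big)^{1/s}\Big(\sum_{n\le N}\tau_n^{s'}\beta_n^{1-s'}\Big)^{1/s'}=o(\Lambda_N).$$
On the other hand,
$$j_{n+1}^{(1)}-j_n^{(1)}=\alpha_n(j_1^{(1)}-j_n^{(1)})-(1-\alpha_n)\lambda_n(x_n^{(2)}-p^{(2)}),$$
and $j_1^{(1)}-j_n^{(1)}\to\langle e_1,J(p+e_1)-Jp\rangle>0$. Summation gives $j_n^{(1)}\to\infty$, a contradiction. $\square$

**Theorem 2.** *Let $E$ be an $L^r$ space of dimension at least four, $1<r<\infty$, and put $q=\max\{r,2\}$, $s=\min\{r,2\}$. Let $\omega(t)=t$, or let $\omega$ be a modulus such that $\omega(t)/t^\gamma$ is nonincreasing near $0$ for some $\gamma\in(0,1)$. Assume Condition C, and assume that each of*
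$$\alpha_n/\beta_n,\qquad t_n^q/\alpha_n,\qquad\beta_n\alpha_n^{s-1}/\tau_n^s$$
*has a limit in $[0,\infty]$. Then the parameters are $\omega$-convergent if and only if (D1), (D2), (D3), (D4′) and (D5′) hold.*

**Proof.** Sufficiency is Corollary 2. Conversely, Lemmas 10–12 give (D1) and show that $\alpha_n/\tau_n$ and the three displayed ratios have lower limit $0$. Each of the four ratios has a limit, so each tends to $0$. $\square$

**Corollary 3.** *Let $E$ be as in Theorem 2, let $0<\gamma\le1$, and assume (C2). Take $\tau_n=n^{-l}$, $\alpha_n=\frac12n^{-a}$ and $\beta_n=\frac12n^{-b}$ with $l,a,b\ge0$. These parameters are $t^\gamma$-convergent if and only if*
$$\max\{l,b\}<a\le1,\qquad a<\frac{ql}{q-\gamma},\qquad b+(s-1)a>sl.$$

**Remark 2.** Theorem 1 differs from the statement of [5, Theorem 2] in the following ways.

- (i) Uniform convexity replaces 2-uniform convexity, so $L^r$ with $r>2$ is covered.
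- (ii) The operator may be multivalued and discontinuous.
- (iii) An iteration uses one value of $A$, one projection and one $S_i$, instead of two, two and infinitely many.

In return, the parameters must be matched to a modulus, and $\tau_n$ tends to zero. In the setting of Theorem 2, Algorithm 2 needs both $\tau_n\to0$ and $\beta_n\to0$. Indeed, (D4′) gives $\tau_n^2\lesssim\tau_n^{q'}\lesssim t_n^q=o(\alpha_n)$, and (D5′) then gives $\beta_n=o(\tau_n^{2-s})$.

**Remark 3.** Apart from Case 1 of Lemma 11, the necessity proofs use only single-valued Lipschitz operators. So for the second class of moduli in Theorem 2, assuming that $A$ is Lipschitz does not enlarge the set of admissible parameters.

## 4. Application

### Nonsmooth Convex Minimization and Fixed Point Problems

Let $f:E\to\mathbb R$ be convex and bounded on bounded sets. We seek a minimizer of $f$ over $C$ that is also a common fixed point of the $S_i$.

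**Theorem 3.** *Assume Condition A and (C2). Let the $S_i$ be relatively nonexpansive, and let $\Omega=\operatorname{argmin}_Cf\cap\bigcap_iF(S_i)$ be nonempty. Run Algorithm 2 with $a_n\in\partial f(x_n)$ and the parameters (14). Then $x_n\to p=\Pi_\Omega x_1$ in each of the following cases:*

- *(i) $E$ is $q$-uniformly convex for some $q$, and $\operatorname{dist}(x,C)\le K(g(x)^+)^\gamma$ near $p$ for some $K>0$ and $\gamma\in(0,1]$;*
- *(ii) $E$ is a Euclidean space and $g$ is semialgebraic.*

**Proof.** The function $f$ is Lipschitz on bounded sets, so $\partial f$ satisfies (B1). The subdifferential sum rule gives $VI(C,\partial f)=\operatorname{argmin}_Cf$. Case (i) now follows from Lemma 6(iii) and Corollary 2.

In case (ii), $g^+$ and $\operatorname{dist}(\cdot,C)$ are continuous semialgebraic functions with the same zeros. By the Łojasiewicz inequality [25], on a closed ball about $p$ the second is bounded by a multiple of a positive power of the first. Hence (i) applies. $\square$

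## 5. Examples

The examples are analytic; we report no numerical experiments.

**Example 1** (failure of Algorithm 1). Condition (C2) of [5] literally asks for infinitely many weights that are bounded away from zero and sum to one, which is impossible. We use the weights $\beta_{n,0}=\frac12$, $\beta_{n,i}=2^{-i-1}$ and $\alpha_n=1/(n+1)$ from [5, Section 5].

Let $E=\mathbb R^2$, $g(a,b)=|a|-b$, $A\equiv(0,1)$, $S_ix=\{x\}$ and $\lambda_1=1$. Conditions A and B of [5] hold, there is a Slater point, and $\Omega=\{0\}$. At every point we can choose a subgradient of the form $\xi_n=(\pm1,-1)$, so $C_n=\{(a,b):\pm a\le b\}$.

Since $A$ is constant, $\lambda_n=1$ and $w_n=y_n$. The projection of $(0,-1)$ onto $C_n$ is $(\mp\frac12,-\frac12)$. If $x_n\to0$, then $\|y_n\|\to1/\sqrt2$. In particular $x_n\ne y_n$ for large $n$, so the special rule of [5] for $x_n=y_n$ is not invoked. It follows that
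$$\|x_{n+1}\|=\tfrac12\|x_n+z_n\|\to\frac1{2\sqrt2},$$
a contradiction. Thus Algorithm 1 does not converge to the solution from any starting point. Algorithm 2 with (14) does, because $\kappa=1$ is a multiplier.

**Example 2** (an ill-posed constraint). Let $L$ be a bounded linear operator between Hilbert spaces, let $g(x)=\|Lx-y\|$, and assume Condition B with $A$ single-valued. There is no Slater point, and a multiplier exists only if $Ap$ lies in the range of $L^*$.

Assume only the source condition $Ap=(L^*L)^{\gamma/2}w$ for some $w$ and some $\gamma\in(0,1)$. The interpolation inequality gives
$$\langle p-x,Ap\rangle\le\|w\|\,\|x-p\|^{1-\gamma}g(x)^\gamma.$$
So the problem has modulus $t^\gamma$. The parameters (14) give strong convergence without knowledge of $\gamma$ or $w$.

**Example 3** (dependence on the space). Take $\gamma=\frac12$ and $l=b=\frac12$ in Corollary 3. The anchoring exponent must satisfy exactly $\frac12<a<\frac23$ in $L^2[0,1]$, and exactly $\frac12<a<\frac47$ in $L^4[0,1]$. Thus $a=\frac35$ works for every problem with modulus $\sqrt t$ in the first space. In the second it fails for such a problem with a constant operator.

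## 6. Conclusions

One subgradient cut per iteration suffices for strong convergence to a common solution under Conditions A and B, without Lipschitz continuity of the operator, 2-uniform convexity or a Lagrange multiplier. The parameters must be matched to a modulus of the constraint. When the space is also $q$-uniformly convex for some $q$, the explicit choice (14) serves all Hölder and logarithmic moduli. In $L^r$ spaces of dimension at least four, for the moduli and regular parameters of Theorem 2, the five conditions characterize convergence of the method. We have not proved convergence rates, or necessity in other Banach spaces.
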